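# VC Dimension of Recurrent Neural Networks and the Complexity of the Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koiran and Sontag showed in 1998 that recurrent networks with $w$ parameters, inputs of length $k$ and a piecewise polynomial activation have VC dimension between $wk$ and $w^2k$, and they asked for the true order. For piecewise linear activations and $k$ polynomial in $w$, we show that it is $wk\log w$. Our main result concerns activations with curvature, such as squared ReLU, hard-swish, the sigmoid and GELU. We prove a lower bound on their VC dimension in terms of the circuit size of the Ising partition function. It follows that an upper bound $w^{1+o(1)}k$ would separate VP from VNP over the reals. Likewise, any polynomial improvement of the $WL^2$ term in the bound of Bartlett, Maiorov and Meir for feedforward networks would force the permanent to have circuits of size $2^{n^{\Omega(1)}}$. We do not determine the order for these activations unconditionally.

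## 1. Introduction

A recurrent neural network applies the same weights at every position of a sequence. Its number of parameters $w$ is independent of the input length $k$, but its capacity is not. The number of examples needed for distribution-free classification is governed by the VC dimension, so it is natural to ask how this dimension depends on $w$ and $k$.

Koiran and Sontag [13] proved that the order is $wk$ for a nonlinear polynomial activation. For piecewise polynomial activations they obtained $\Omega(wk)$ and $O(w^2k)$, and for the sigmoid $\Omega(wk)$ and $O(w^4k^2)$. They posed the problem of closing these gaps, and Dooley et al. [5] report in 2026 that it remains open.

There is a similar gap for feedforward networks with $W$ parameters and $L$ layers. Bartlett, Maiorov and Meir [3] proved the upper bound $O(WL\log W+WL^2)$ for piecewise polynomial activations. Bartlett, Harvey, Liaw and Mehrabian [2] removed the term $WL^2$ in the piecewise linear case and proved the lower bound $\Omega(WL\log(W/L))$. For higher degrees, the dependence on depth is only known to lie between linear and quadratic.

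The contributions of this paper are the following.

- Our first result turns an arithmetic circuit for the Ising partition function on $b$ spins into a network that reads $b$ new bits of a single parameter every $O(\log b)$ steps. The network has size polynomial in that of the circuit. Earlier bit extraction schemes spend about $2^b$ units to read $b$ bits at once.
- Our second result adapts known techniques to give unconditional bounds for recurrent networks. They match for piecewise linear activations whenever $k$ is polynomial in $w$.
- Our third result shows that, for activations with curvature, closing either gap from above would prove Valiant's conjecture $\mathrm{VP}\ne\mathrm{VNP}$.

These results fall short of a complete answer to the question of Koiran and Sontag. They answer it for piecewise linear networks on inputs of polynomial length, and they identify an obstacle for all continuous non-polynomial activations of higher piecewise degree.

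Section 2 gives the definitions, and Section 3 states the results. Section 4 proves the first result, and Section 5 proves the other two. Section 6 compares them with earlier work. Two auxiliary proofs are placed in Appendix A.

## 2. Problem Formulation

In this section we define the networks (Subsection 2.1) and recall what we need about arithmetic circuits (Subsection 2.2). Logarithms are to base $2$, and $z_+=\max\{z,0\}$.

### 2.1. Recurrent Networks and Their VC Dimension

**Definition 1.** A recurrent network with $n$ units and activation $\sigma$ maps $u=(u_1,\dots,u_k)\in\mathbb R^k$ to the label $\mathbf 1[c\cdot h_k+c_0\ge0]$, where
$$h_t=\sigma(Mh_{t-1}+\alpha u_t+\beta),\qquad t=1,\dots,k .$$
Here $M\in\mathbb R^{n\times n}$ and $\alpha,\beta,c,h_0\in\mathbb R^n$. An architecture prescribes which entries of $M$, $\alpha$ and $c$ are zero. Its parameters are the remaining entries together with $\beta$, $h_0$ and $c_0$.

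We write $V_\sigma(w,k)$ for the largest VC dimension on $\mathbb R^k$ of an architecture with at most $w$ parameters. We write $F_\sigma(W,L)$ for the largest VC dimension of a feedforward architecture with at most $W$ parameters and $L$ layers. As in [2, 3, 13], parameters and inputs are arbitrary real numbers.

All activations are continuous. A piecewise polynomial has finitely many pieces, and a piecewise linear activation is assumed not to be affine.

**Definition 2.** An activation $\sigma$ is *curved* if it is $C^2$ near some point at which $\sigma''\neq0$, and one of the following holds:

1. $\sigma$ is piecewise polynomial but not a polynomial;
2. one of the functions $\sigma(z)$ and $\sigma(z+1)-\sigma(z)$ has distinct finite limits at $-\infty$ and $+\infty$.

The first case contains every piecewise polynomial that is neither a polynomial nor piecewise linear, for example squared ReLU and hard-swish. The second contains the sigmoid, tanh, softplus, GELU and SiLU.

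### 2.2. Arithmetic Circuits and the Ising Polynomial

An arithmetic circuit computes a polynomial from variables and real constants by additions and multiplications. For $b\ge2$, the Ising polynomial is
$$Z_b(X,J)=\sum_{s\in\{0,1\}^b}\ \prod_{a=0}^{b-1}X_a^{s_a}\prod_{a,c=0}^{b-1}J_{ac}^{s_as_c}. \tag{2.1}$$
Its degree is $b+b^2$. Let $\zeta(b)$ be the smallest size of an arithmetic circuit computing it.

We use two classical theorems.

**Depth reduction** (Valiant, Skyum, Berkowitz and Rackoff [17]). A polynomial of degree $D\geq2$ with a circuit of size $S$ has a circuit of size $(SD)^{O(1)}$ and depth $O(\log D)$ whose gates are linear combinations of unbounded fan-in and products of fan-in two.

**Completeness of the permanent** (Valiant [16]). If $f(X,s)$ has an arithmetic formula of size $S$ and $s$ consists of at most $S$ variables, then the sum of $f(X,s)$ over Boolean $s$ is the permanent of a matrix of size $S^{O(1)}$ whose entries are variables or constants.

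The statement $\mathrm{VP}=\mathrm{VNP}$, always understood over $\mathbb R$, is equivalent to the permanent having circuits of polynomial size. For Boolean $s$, the summand in (2.1) equals
$$\prod_a\bigl(1+s_a(X_a-1)\bigr)\prod_{a,c}\bigl(1+s_as_c(J_{ac}-1)\bigr),$$
which is a formula of size $O(b^2)$. Hence there is an absolute constant $c_1$ such that
$$\zeta(b)\le\text{the circuit size of the } n\times n \text{ permanent},\qquad n\ge b^{c_1}. \tag{2.2}$$

## 3. Main Results

Our first result bounds the VC dimension from below in terms of $\zeta$. It uses no unproved hypothesis.

**Theorem 1.** *Let $\sigma$ be curved. There is a constant $C$, depending only on $\sigma$, with the following property. Let $b\ge2$ and $S_b=C(b\,\zeta(b))^C$. Then*
$$V_\sigma(w,k)\ge \frac{wk\,b}{C\log b}\qquad\text{if } w\ge S_b \text{ and } k\ge Cb\log b, \tag{3.1}$$
$$F_\sigma(W,L)\ge \frac{WL\,b}{C\log b}\qquad\text{if } W\ge LS_b \text{ and } L\ge Cb\log b. \tag{3.2}$$

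In words, a network that is large enough to evaluate $Z_b$ gains $b/\log b$ units of VC dimension per parameter and per time step.

Our second result gives bounds that do not involve $\zeta$.

**Theorem 2.**

*(i) If $\sigma$ is piecewise polynomial of degree at most $\delta$, where $\delta\geq1$, then for $w,k\geq2$,*
$$V_\sigma(w,k)=O\bigl(wk\log(wk)+wk^2\log\delta\bigr).$$

*(ii) If $\sigma$ is piecewise linear or curved, then $V_\sigma(w,k)=\Omega(wk\log w)$ once $w$ and $k$ exceed a constant.*

*The constants depend only on $\sigma$. In particular, if $\sigma$ is piecewise linear and in addition $k\le w^{O(1)}$, then*
$$V_\sigma(w,k)=\Theta(wk\log w).$$

Thus neither $wk$ nor $w^2k$ is the right order for ReLU networks on inputs of polynomial length. Polynomial activations give $wk$ and piecewise linear ones give $wk\log w$, so one may expect a similar order when the two features are combined. Our third result shows what a proof of this would entail.

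**Theorem 3.** *Let $\sigma$ be curved.*

*(i) Either $\mathrm{VP}\ne\mathrm{VNP}$, or there are constants $A,\gamma>0$ for which all of the following hold:*
$$V_\sigma(w,k)\ge w^{1+\gamma}k\qquad\text{for } k\ge w\ge A, \tag{3.3}$$
$$V_\sigma(w,k)\ge \frac{wk^2}{A\log^2k}\qquad\text{for } k\ge A,\ w\ge k^A, \tag{3.4}$$
$$F_\sigma(W,L)\ge \frac{WL^2}{A\log^2L}\qquad\text{for } L\ge A,\ W\ge L^A. \tag{3.5}$$

*(ii) Let $0<\varepsilon\le1$ and $A\ge1$. Suppose that one of the bounds*
$$V_\sigma(w,k)\le A\,wk^{2-\varepsilon}(\log w)^A,\qquad F_\sigma(W,L)\le A\,WL^{2-\varepsilon}(\log W)^A$$
*holds whenever both arguments are at least $2$. Then there is $\gamma>0$ such that, for all large $n$, every arithmetic circuit for the $n\times n$ permanent has size at least $2^{n^\gamma}$.*

By (3.3), a bound $w^{1+o(1)}k$ for one curved activation implies $\mathrm{VP}\ne\mathrm{VNP}$, even if it is proved only as $k\to\infty$ for each $w$. For curved piecewise polynomial activations, (3.4) and (3.5) match Theorem 2(i) and the bound of [3] up to a squared logarithm when the number of parameters is polynomial in the length or depth.

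## 4. Reading Many Bits at a Time with the Ising Polynomial

In this section we prove Theorem 1. We begin with an outline.

Let $B=2^b$. We store a string of base-$B$ digits in the *exponent* of a parameter $x$. For a suitable number $q$, the largest term of $\sum_{l<B}q^{l^2}x^l$ is the one whose index $l$ is the leading digit. This sum is a value of $Z_b$ at the repeated squares of $x$ and $q$, so a circuit for $Z_b$ reveals the digit (Subsection 4.1).

Computing the squares of $x$ takes $b$ steps, and doing so for every digit would cancel the gain. We therefore remove the digit from all the squares simultaneously, so that they are computed only once (Subsection 4.2). The successive values of $q$ do not depend on the digits, and their squares are prepared ahead of time in a pipeline (Subsection 4.3).

We describe the construction in a model that does not refer to $\sigma$. A *layered circuit* has its inputs in layer $0$. Each gate of a later layer applies one of the functions $z$, $z_+$, $z^2$ to an affine function of the preceding layer. The size is the number of gates plus the number of wires. Products are available through $4yz=(y+z)^2-(y-z)^2$. By inserting identity gates, an unlayered circuit of size $S$ and depth $d$ becomes a layered one of size $O(dS)$.

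A *machine* is a layered circuit $\Phi:\mathbb R^N\times\mathbb R^3\to\mathbb R^N$. On an infinite input sequence $(v_\tau)_{\tau\geq1}$ it runs in rounds:
$$\xi_0=0,\qquad \xi_\tau=\Phi(\xi_{\tau-1},v_\tau).$$
Its output is the first coordinate of the state. Consider a family of machines that differ only in their coefficients. It *shatters* a set of sequences *in $R$ rounds* if, for every labeling by $\pm1$, some member outputs the label of each sequence after every round $\tau\ge R$.

**Proposition 1.** *Assume that $\sigma$ is curved, or that $\sigma$ is piecewise linear and no gate $z^2$ is used. There is a constant $\kappa=\kappa(\sigma)$ such that the following hold.*

*(i) If machines of size $S$ and depth $d$ shatter $m$ sequences in $R$ rounds, then $V_\sigma(w,k)\ge m$ for all $w\ge\kappa S$ and $k\ge(3d+3)R$.*

*(ii) If layered circuits of size $S$ and depth $d$, differing only in their coefficients, realize all $\pm1$ labelings of $m$ points, then $F_\sigma(W,L)\ge m$ for all $W\ge\kappa S$ and $L\ge3d+1$.*

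The proof is given in Appendix A.2.

### 4.1. The First Step: Reading the leading digit

For $0\le j<B$, write $j=\sum_{a<b}j[a]\,2^a$ with $j[a]\in\{0,1\}$. Let $Z_b^{(a)}(X,J)$ be $Z_b(X,J)$ with $X_a$ replaced by $-X_a$. Define
$$s_a(X,J)=\rho\bigl(Z_b^{(a)}(X,J)\bigr),\qquad \rho(z)=\left(\tfrac12-z\right)_+-\left(-\tfrac12-z\right)_+ . \tag{4.1}$$
The function $\rho$ equals $1$ for $z\le-\frac12$ and $0$ for $z\ge\frac12$.

**Lemma 1.** *Let $0<q\le(2B)^{-2}$, $j\in\{0,\dots,B-1\}$ and $0\le\eta\le\frac14$. Put*
$$x=q^{-2(j+\eta)},\qquad X_a=x^{2^a},\qquad J_{ac}=q^{2^{a+c}} .$$
*Then $s_a(X,J)=j[a]$ for every $a$.*

*Proof.* Identify $s\in\{0,1\}^b$ with the integer $l=\sum_as_a2^a$. The corresponding term of (2.1) is $\omega_l=q^{l^2}x^l$. Therefore
$$Z_b^{(a)}(X,J)=\sum_{l=0}^{B-1}(-1)^{l[a]}\omega_l .$$
We have $\omega_j=q^{-j^2-2j\eta}\ge1$. For $l\ne j$, the integer $e=l-j$ satisfies $e^2-2\eta e\ge|e|(|e|-\frac12)\ge\frac12$. Hence
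$$\frac{\omega_l}{\omega_j}=q^{e^2-2\eta e}\le q^{1/2}\le\frac1{2B}.$$
The terms with $l\ne j$ thus have total absolute value at most $\omega_j/2$. It follows that $(-1)^{j[a]}Z_b^{(a)}(X,J)\ge\frac12$, and (4.1) gives the claim. ∎

By depth reduction, the $b$ functions $s_a$ have a layered circuit of size $(b\,\zeta(b))^{O(1)}$ and depth $O(\log b)$.

### 4.2. The Second Step: Removing the digit from all powers

Define
$$U_a(X,J)=X_a\prod_{c=0}^{b-1}\Bigl(1+s_c(X,J)\,(J_{ac}^2-1)\Bigr). \tag{4.2}$$
Given the $s_c$, binary trees of products compute all the $U_a$ with $O(b^2)$ gates and depth $O(\log b)$.

**Lemma 2.** *Under the assumptions of Lemma 1, $U_a(X,J)=(xq^{2j})^{2^a}$.*

*Proof.* By Lemma 1, the factor with index $c$ in (4.2) equals $J_{ac}^{2j[c]}$. The product of these factors is $q$ raised to the power $2\sum_cj[c]2^{a+c}=2j\cdot2^a$. ∎

We now choose the encoding. Fix $T\ge1$ and digits $j_1,\dots,j_T\in\{0,\dots,B-1\}$. Let
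$$q_t=(2B)^{-2(4B)^{T-t}},\qquad x_t=\prod_{r=t}^Tq_r^{-2j_r},\qquad t=1,\dots,T, \tag{4.3}$$
and let $x_{T+1}=1$.

**Proposition 2.** *Let $1\le t\le T$, $X_a=x_t^{2^a}$ and $J_{ac}=q_t^{2^{a+c}}$. Then $s_a(X,J)=j_t[a]$ and $U_a(X,J)=x_{t+1}^{2^a}$.*

*Proof.* Since $q_r=q_t^{(4B)^{t-r}}$, we have $x_t=q_t^{-2(j_t+\eta)}$ with
$$0\le\eta=\sum_{r>t}j_r(4B)^{t-r}\le\frac{B-1}{4B-1}<\frac14 .$$
Also $q_t\le(2B)^{-2}$ and $x_tq_t^{2j_t}=x_{t+1}$. Now apply Lemmas 1 and 2. ∎

### 4.3. The Third Step: Supplying the powers through a pipeline

Each round needs about $2b$ powers of a new number $q_t$. However, the weights do not change with time, and a round receives only three input numbers. We overcome this by squaring many numbers concurrently.

A *pipeline* consists of state coordinates $y_{r,e}$ for $0\le e\le r\le2b$. In round $\tau$ it is fed a number $f_\tau$, and all its coordinates are updated simultaneously:
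$$y_{0,0}\leftarrow f_\tau,\qquad y_{r,e}\leftarrow y_{r-1,e}\quad(e<r),\qquad y_{r,r}\leftarrow y_{r-1,r-1}^2\quad(r\ge1).$$
The update has size $O(b^2)$ and depth one. Put $f_\tau=0$ for $\tau\le0$. Starting from the zero state, induction on $r$ shows that $y_{r,e}=f_{\tau-r}^{2^e}$ after round $\tau$. Thus, at the beginning of round $\tau$,
$$y_{2b,e}=f_{\tau-2b-1}^{\,2^e},\qquad 0\le e\le2b. \tag{4.4}$$

### 4.4. Shattering by selecting a parameter and a bit

*Proof of Theorem 1.* Fix $m,T\ge1$. We shatter $mTb$ sequences, indexed by the triples $(i,t,a)$ with $1\le i\le m$, $1\le t\le T$ and $0\le a<b$.

Given a labeling, choose digits $j_{i,t}$ such that the label of $(i,t,a)$ is $2j_{i,t}[a]-1$. For each $i$, let $x_{i,t}$ be the numbers (4.3) formed from the digits $j_{i,1},\dots,j_{i,T}$. Let $g$ be a continuous piecewise linear function with breakpoints among $0,\dots,m$ such that
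$$g(0)=0,\qquad g(i)=x_{i,1}\quad(1\leq i\leq m).$$
It has a circuit of size $O(m)$ and depth two. Only the coefficients of $g$ depend on the labeling.

**The machine.** Its state consists of an output $o$, registers $X_0,\dots,X_{b-1}$, and two pipelines $y$ and $y'$. The first pipeline is fed $g(v_{\tau,1})$, and the second is fed $v_{\tau,2}$. Let
$$\phi(z)=(z+1)_+-2z_++(z-1)_+,$$
which equals $1$ at zero and vanishes at every other integer. With $J_{ac}=y'_{2b,a+c}$, the remaining updates are
$$X_a\leftarrow U_a(X,J)+y_{2b,a},\qquad o\leftarrow o+\sum_{c=0}^{b-1}\phi(v_{\tau,3}-c-1)\bigl(2s_c(X,J)-1\bigr). \tag{4.5}$$
All right-hand sides use the state at the beginning of the round.

The machine has depth $d=O(\log b)$. Its size is $O(m)+(b\,\zeta(b))^{O(1)}$, because only the value of $g$, and none of its internal gates, is carried through the later layers.

**The inputs.** For the triple $(i,t,a)$, put $\nu=b(t-1)+a+1$ and
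$$v_{\tau,1}=\begin{cases}i,&\tau=1,\\0,&\text{otherwise},\end{cases}\qquad v_{\tau,2}=\begin{cases}q_{\tau-1},&2\le\tau\le T+1,\\0,&\text{otherwise},\end{cases}\qquad v_{\tau,3}=\nu-b(\tau-2b-3).$$
These sequences do not depend on the labeling.

**The computation.** By (4.4), the term $y_{2b,c}$ vanishes except in round $2b+2$, where it equals $x_{i,1}^{2^c}$. Since $U_c(0,J)=0$, the registers are zero before that round and satisfy $X_c=x_{i,1}^{2^c}$ after it.

Again by (4.4), in round $2b+2+r$ the second pipeline supplies the powers of $q_r$, for $1\le r\le T$. Induction with Proposition 2 shows that this round begins with $X_c=x_{i,r}^{2^c}$ and computes $s_c=j_{i,r}[c]$.

The integer $v_{\tau,3}$ lies in $\{1,\dots,b\}$ only for $\tau=2b+2+t$, where it equals $a+1$. Hence $o$ changes exactly once, from $0$ to $2j_{i,t}[a]-1$. The machines therefore shatter the $mTb$ sequences in $R=T+2b+2$ rounds.

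**The recurrent bound.** Let $C$ be large. If $w\ge S_b$, we can take $m=\Omega(w)$ while keeping the size below $w/\kappa$. If $k\ge Cb\log b$, then
$$T=\left\lfloor \frac{k}{3d+3}\right\rfloor-2b-2=\Omega\!\left(\frac{k}{\log b}\right).$$
Proposition 1(i) gives $V_\sigma(w,k)\ge mTb$, which proves (3.1).

**The feedforward bound.** Unroll the $R$ rounds into one layered circuit with the two inputs $i$ and $\nu$. The numbers $v_{\tau,2}$ become constants, and $v_{\tau,3}$ is an affine function of $\nu$, which we carry along. The circuit for $g$ is needed only in the first round, since its value is zero afterwards.

The unrolled circuit has size $O(m)+R\,(b\,\zeta(b))^{O(1)}$ and depth $O(R\log b)$. Under the conditions of (3.2), we can take $m=\Omega(W)$ and $T=\Omega(L/\log b)$. Proposition 1(ii) completes the proof. ∎

## 5. Bounds on the VC Dimension and Their Consequences

We prove the two parts of Theorem 2 in Subsections 5.1 and 5.2, and Theorem 3 in Subsection 5.3.

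### 5.1. Proof of Theorem 2(i): Counting sign patterns with shared parameters

We use the layerwise partition argument of [2, 3]. Zhou and Huo [18, Theorem 4] observed that a parameter repeated within a layer needs to be counted only once. The same holds for parameters repeated in time. We need the following bound from [3, Lemma 2.1].

**Lemma 3.** *Let $f_1,\dots,f_\ell$ be polynomials of degree at most $D$ in $w\le\ell$ real variables. The vector $(\mathbf 1[f_i\ge0])_{i\le\ell}$ takes at most $2(2e\ell D/w)^w$ values.*

Let $p\ge1$ bound the number of breakpoints of $\sigma$. Fix an architecture with $w$ parameters and $n\le w$ units. Suppose that it shatters $m$ sequences, where we may assume $m\ge w$.

We refine a partition of the parameter space once per time step. Suppose that, on each cell, the $mn$ pre-activations at time $t$ are polynomials in the parameters of degree at most $D_t$. At time $1$ this holds for the trivial partition, with $D_1=2$.

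Subdivide each cell by comparing every pre-activation with every breakpoint. By Lemma 3, a cell splits into at most
$$2(2emnpD_t/w)^w\le2(2empD_t)^w$$
parts. On each part, the pre-activations at time $t+1$ are polynomials of degree at most $D_{t+1}=\delta D_t+1$.

After $k$ steps, a final application of Lemma 3 accounts for the signs of the outputs. All degrees are at most $D=(k+2)\delta^k$. Therefore
$$m\le(k+1)\bigl(1+w\log(2empD)\bigr).$$
An inequality $m\le\lambda+\mu\log m$ with $\mu\ge2$ implies $m\le2\lambda+O(\mu\log\mu)$. Taking $\mu=w(k+1)$ gives $m=O(wk\log(wk)+wk^2\log\delta)$. ∎

### 5.2. Proof of Theorem 2(ii): Reading digits without products

We use a recurrent form of the bit extraction in [2]. Let $B=2^b$, and consider the disjoint intervals
$$I_j=\left[\frac jB,\frac{2j+1}{2B}\right]\subset[0,1),\qquad 0\le j<B.$$
Choose continuous piecewise linear functions $P$ and $Q$ with $O(bB)$ breakpoints such that, for $z\in I_j$ and $0\le a<b$,
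$$P(z)=2Bz-2j,\qquad Q(z)=0,\qquad Q(z+a+1)=2j[a]-1 .$$

Encode a labeling of the triples $(i,t,a)$ by digits $j_{i,t}$ as in Subsection 4.4. Put
$$z_{i,t}=\sum_{r=t}^T2j_{i,r}(2B)^{t-1-r},$$
so that $z_{i,t}=0$ for $t>T$. Then $0\le z_{i,t}\le\frac{2B-2}{2B-1}<1$. For $t\le T$ we have $2Bz_{i,t}=2j_{i,t}+z_{i,t+1}$. Consequently $z_{i,t}\in I_{j_{i,t}}$ and $P(z_{i,t})=z_{i,t+1}$.

Let $g$ be piecewise linear with $g(0)=0$ and $g(i)=z_{i,1}$ for $1\le i\le m$. Consider the machine
$$z\leftarrow P(z)+g(v_{\tau,1}),\qquad o\leftarrow o+Q(z+v_{\tau,2}).$$
It has constant depth and size $O(m+bB)$, and it uses no squares.

For the triple $(i,t,a)$, set $v_{1,1}=i$ and $v_{t+1,2}=a+1$, and let all other inputs be zero. After round $\tau\geq1$ we have $z=z_{i,\tau}$. The output changes only in round $t+1$, where it becomes $2j_{i,t}[a]-1$. Thus $mTb$ sequences are shattered in $T+1$ rounds.

Take $b=\lfloor\frac12\log m\rfloor$, so that $bB\le m$. Proposition 1(i) then applies with $m=\Omega(w)$ and $T=\Omega(k)$. It gives $V_\sigma(w,k)=\Omega(wk\log w)$. ∎

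### 5.3. Proof of Theorem 3: From VC dimension to circuit size

(i) Suppose that $\mathrm{VP}=\mathrm{VNP}$. By (2.2), there is $A_0\ge2$ with $S_b\le b^{A_0}$ for all large $b$.

For (3.3), take $b=\lfloor w^{1/A_0}\rfloor$. When $w$ is large, $w\ge S_b$ and $k\ge w\ge b^2\ge Cb\log b$. Moreover $b/(C\log b)\ge w^{1/(2A_0)}$. Hence (3.1) gives (3.3) with $\gamma=1/(2A_0)$.

For (3.4), take $b=\lfloor k/(C\log k)\rfloor$. When $k$ is large and $w\ge k^{A_0+1}$, we have $k\ge Cb\log b$ and $w\ge kS_b$. Then (3.1) gives
$$V_\sigma(w,k)\ge \frac{wk^2}{2C^2\log^2k}.$$
The same choice in (3.2), with $(W,L)$ in place of $(w,k)$, proves (3.5).

(ii) For each $b$, put $k=L=\lceil Cb\log b\rceil$ and $w=W=\lceil kS_b\rceil$. Either of the assumed bounds, combined with Theorem 1, yields
$$\frac{b}{C\log b}\le A\,k^{1-\varepsilon}(\log w)^A .$$
Thus $(\log w)^A\ge b^{\varepsilon/2}$ for all large $b$. Since $\log w=O(\log b+\log\zeta(b))$, we obtain
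$$\zeta(b)\ge2^{\,b^{\varepsilon/(3A)}}$$
for all large $b$. Applying (2.2) with $b=\lfloor n^{1/c_1}\rfloor$ proves the claim for any $\gamma<\varepsilon/(3Ac_1)$. ∎

## 6. Related Work, Discussions, and Conclusions

Lower bounds on the VC dimension of deep and recurrent networks rest on storing labels in the digits of the weights [2, 3, 12, 13]. The construction in [13] reads a bounded number of bits per step. The one in [2] reads $b$ bits in constant depth by testing all $2^b$ possibilities. Theorem 2 adapts the methods of [2, 3, 18], and we claim no new technique for it. Sample complexity bounds for recurrent networks obtained by unrolling appear in [1], and the trade-off between parameters and iterations in looped networks is studied in [8].

Bounds on numbers of roots have long been connected with circuit complexity. Examples are the $\tau$-conjecture of Shub and Smale [14], its consequence for the permanent found by Bürgisser [4], Koiran's real $\tau$-conjecture [10], and its analogue for Newton polygons [11]. Polynomials with one dominant term at each scale go back to Hutchinson [7]. The observation that coefficients with quadratic exponents place such polynomials in VNP is used in [6, 11, 15], and Lemma 1 follows this idea.

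In those works, high powers of the variable are available at no cost. A network has to compute them, and $b$ bits obtained after $b$ squarings are no improvement over ordinary bit extraction. The new ingredients here are the encoding (4.3) and the update (4.2), which allow one set of powers to serve for arbitrarily many digits. Together with the pipeline, they turn a single polynomial with many sign changes into a sustained rate of $b/\log b$ bits per step. To our knowledge, the gaps in [3, 13] had not previously been related to circuit lower bounds.

Three limitations remain.

- For piecewise linear activations and superpolynomial $k$, the bounds in Theorem 2 differ by the factor $\log(wk)/\log w$.
- For curved activations, our best explicit lower bound is $\Omega(wk\log w)$. Since $\mathrm{VP}\ne\mathrm{VNP}$ is widely expected, Theorem 3 is not evidence that the quadratic dependence on depth is attained.
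- The numbers in (4.3) are doubly exponentially large or small. This is allowed in the classical model, but Theorem 1 says nothing about bounded precision.

In conclusion, the question of Koiran and Sontag has the answer $\Theta(wk\log w)$ for piecewise linear networks on inputs of polynomial length. Proving the same answer for squared ReLU or the sigmoid would separate VP from VNP.

## Appendix A

### A.1. Approximating gates by a bounded number of units

Let $\mathcal C_\sigma$ be the set of functions that are locally uniform limits of sums
$$a_0+\sum_{i=1}^ra_i\,\sigma(\lambda_iz+\mu_i) \tag{A.1}$$
with $r$ fixed along the sequence. This is a vector space, and it is closed under affine changes of the variable. The next lemma uses standard finite difference arguments, as in [9, 12].

**Lemma 4.** *If $\sigma$ is piecewise linear, then $\mathcal C_\sigma$ contains $z$ and $z_+$. If $\sigma$ is curved, then it contains $z$, $z^2$, and a bounded continuous function $\psi$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.*

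*Proof.* All limits below are locally uniform as $h\downarrow0$.

Let $\sigma$ be piecewise linear, and consider $h^{-1}(\sigma(a+hz)-\sigma(a))$. If $a$ is inside a piece of nonzero slope, the limit is a nonzero multiple of $z$. If $a$ is a breakpoint, the limit is $\lambda z+\gamma z_+$ with $\gamma\ne0$. This proves the first claim.

Let $\sigma$ be curved, and let $a$ be the point in Definition 2. Then
$$h^{-2}\bigl(\sigma(a+hz)-2\sigma(a)+\sigma(a-hz)\bigr)\longrightarrow\sigma''(a)z^2 .$$
Hence $\mathcal C_\sigma$ contains $z^2$, and also $z=\frac12((z+1)^2-z^2-1)$.

In the second case of Definition 2, we obtain $\psi$ by an affine normalization of the values of $\sigma(z)$ or $\sigma(z+1)-\sigma(z)$. In the first case, take a point $a$ where two different polynomial pieces meet. Near $a$,
$$\sigma(y)=f(y)+\gamma(y-a)_+^r+O(|y-a|^{r+1}),$$
where $f$ is the left piece, $\gamma\ne0$, and $r\ge1$ by continuity. Let $\Delta$ be the forward difference in $z$ with step $1$. Then
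$$h^{-r}\Delta^r\bigl[\sigma(a+hz)\bigr]\longrightarrow f^{(r)}(a)+\gamma\,\Delta^r[z_+^r].$$
The continuous function $\Delta^r[z_+^r]$ equals $0$ for $z\le-r$ and $r!$ for $z\ge0$. We take $\psi=\Delta^r[z_+^r]/r!$. ∎

### A.2. Proof of Proposition 1

We use the following fact twice. In a fixed finite composition of continuous maps, replacing each map by a locally uniformly convergent approximation makes the output converge at every input. There are finitely many labelings and inputs, and the exact outputs are $\pm1$. Sufficiently good approximations therefore preserve all the signs.

**Changing the gates.** Replace each layer by three layers, the last of which consists of identity gates. In the curved case, replace a gate $z_+$ by a subcircuit for $z\,\psi(Kz)$. Its first layer computes $z$ and $\psi(Kz)$, its second squares their sum and their difference, and its third forms the product. Since $\psi$ is bounded with limits $0$ and $1$, we have $z\,\psi(Kz)\to z_+$ locally uniformly as $K\to\infty$.

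Every other gate is evaluated in the first of the three layers and then copied twice. By Lemma 4, all gate functions now belong to $\mathcal C_\sigma$. Fix $K$ large enough for the given depth or input length.

Next, replace each gate by an approximation of the form (A.1). A gate becomes boundedly many $\sigma$-units. The coefficients $a_i$ are absorbed into the weights and biases of the next layer, so a wire becomes boundedly many weights. Adding an affine output layer proves (ii).

**Closing the cycle.** For (i), we make two additions before the replacement by $\sigma$-units.

First, prepend three layers. Each copies the preceding layer and has one further identity gate that reads the current scalar input. The circuit now has $p=3d+3$ layers. Second, add a chain of identity gates that carries the incoming output coordinate through layers $1,\dots,p-1$.

Regard all the units as one recurrent layer, in which layer $1$ of the circuit reads from layer $p$. The units of layer $j$ at time $t$ depend only on $u_t$ and on the units of the cyclically preceding layer at time $t-1$. The network thus runs $p$ interleaved computations that do not interact. We follow the one that occupies layer $j$ at the times $(\tau-1)p+j$.

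Set $u_{(\tau-1)p+j}=v_{\tau,j}$ for $j=1,2,3$, and set the other inputs to zero. Initialize the units of each identity gate in layer $p$ to their values $\sigma(\mu_i)$ at argument $0$. As the approximations improve, the values represented by layer $p$ at time $\tau p$ converge to $\xi_\tau$.

Finally, write $k=R'p+j$ with $R'\ge R$ and $0\le j<p$. At time $k$, the output after round $R'$ is represented in layer $p$ if $j=0$, and by its copy in layer $j$ otherwise. We choose $c$ and $c_0$ to read this value. The resulting architecture has $O(S)$ parameters and shatters $m$ sequences of length $k$. ∎
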